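\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of unitarity for some\\ barycentric rational approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jawecki and Singh showed that a barycentric rational approximant to
$\ee^{\ii x}$ with real nodes has modulus one on the real axis if it minimizes
a linearized least-squares error and the smallest singular value of this
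problem is non-degenerate. Without the last condition, at least one minimizer
has this property. We give a proof of a few lines: exchanging numerator and
denominator and conjugating both does not change the linearized error.
The argument treats interpolatory, non-interpolatory and weighted problems at
once, and needs no transformation of Loewner matrices. We also show that all
minimizers generate unitary approximants precisely when they all generate the
same rational function.
\end{abstract}

\section{Introduction}

Rational approximations $r(x)\approx\ee^{\ii x}$ give rise to time integrators
for differential equations with a skew-Hermitian generator. Such an integrator
preserves the norm of the solution if $r$ is \emph{unitary}, i.e.,
\begin{equation}\tag{$\star$}\label{eq:unitary}
|r(x)|=1,\qquad x\in\R.
\end{equation}
The adaptive Antoulas--Anderson (AAA) method~\cite{NST18} and the AAA--Lawson
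method~\cite{NT20} do not impose~\eqref{eq:unitary}. Jawecki and
Singh~\cite{JS24} discovered that, under a non-degeneracy condition, their
output satisfies it nonetheless. Their results concern rational functions
with numerator and denominator of degree at most $m-1$ which are determined,
from data at real nodes, by
\begin{enumerate}
\item[(i)] interpolation at $2m-1$ nodes,
\item[(ii)] interpolation conditions at $m$ support nodes, combined with
minimization of a linearized error at test nodes, or
\item[(iii)] minimization of a linearized error alone.
\end{enumerate}
Type~(i) is settled by counting the zeros of a polynomial. The main result
of~\cite{JS24} covers types~(ii) and~(iii), see Proposition~3, Subsection~3.4
and Proposition~5 therein.\footnote{All numbering, and our description of the
proofs in~\cite{JS24}, refer to the preprint of May 2022.}
It states that an irreducible minimizing approximant has no real poles and is
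unitary, provided that the smallest singular value of the underlying
Loewner-type matrix is non-degenerate. One particular unitary minimizer is
constructed there even in the degenerate case.

The proof in~\cite{JS24} takes the two types separately. The Loewner matrix of
type~(ii) is made real by two diagonal matrices of phases, and the expanded
matrix of type~(iii) by a diagonal and a block unitary matrix. In each case a
real singular value decomposition is carried back to the complex matrix, and
the phases of the singular vectors are read off (Propositions~7--9 and
Corollary~10 therein). The later works~\cite{JS23,Jaw24,Jaw25} refer
to~\cite{JS24} for this result, and we are not aware of another proof.

In the present note these constructions are replaced by the identity
\begin{equation}\label{eq:key}
|\overline{b}-f\,\overline{a}|=|b-\overline{f}a|=|a-fb|,
\qquad a,b,f\in\C,\quad |f|=1.
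\end{equation}
It shows that the reflection $r\mapsto 1/\overline{r}$ in the unit circle maps
minimizers to minimizers, and a fixed point of this reflection is unitary.

Deducing a symmetry of a solution from a symmetry of the problem is a standard
device. For approximants to $\ee^{\ii x}$ it is applied to the symmetry
$x\mapsto-x$ in~\cite[Section~6]{JS23} and~\cite[Proposition~2.5]{Jaw25}.
For the AAA method, the symmetry $f(\overline z)=\overline{f(z)}$ is exploited
in~\cite[Section~6]{ZX26}. Our passage from a minimizer to a fixed one is the
textbook argument by which a real symmetric matrix has real eigenvectors.
What we add is the observation that, through~\eqref{eq:key}, these devices
yield unitarity itself.

\paragraph{Outline of the paper.}
Section~\ref{sec:setting} fixes the notation and describes the three types.
The main result is Proposition~\ref{prop:main} in
Subsection~\ref{subsec:main}, and its proof is complete at that point.
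The later parts are supplements. In Subsection~\ref{subsec:degenerate} we
determine when all minimizers are unitary. In Section~\ref{sec:real} we obtain
the reduction to real matrices, from which~\cite{JS24} starts, as a
consequence, and Section~\ref{sec:AAA} returns to the AAA and AAA--Lawson
methods. Appendix~\ref{app:matrices} matches our real matrices with those
of~\cite{JS24}, and Appendix~\ref{app:interpolation} recalls the argument for
type~(i).

\section{Barycentric representation and linearized errors}\label{sec:setting}

Let $y_1,\ldots,y_m\in\R$ be distinct \emph{support nodes}. To a coefficient
vector $\gamma=[\alpha;\beta]$ with $\alpha,\beta\in\C^m$ we assign the
polynomials
\begin{equation}\label{eq:pq}
p_\gamma=\sum_{j=1}^m\alpha_j\ell_j,\qquad
q_\gamma=\sum_{j=1}^m\beta_j\ell_j,\qquad\text{where}\quad
\ell_j(x)=\prod_{l\neq j}(x-y_l).
\end{equation}
Since $q_\gamma(y_j)=\beta_j\ell_j(y_j)$, we have $q_\gamma\not\equiv0$
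whenever $\beta\neq0$. In that case $\gamma$ \emph{generates} the barycentric
rational function
\[
r_\gamma(x)=\sum_{j=1}^m\frac{\alpha_j}{x-y_j}\Big/
\sum_{j=1}^m\frac{\beta_j}{x-y_j}=\frac{p_\gamma(x)}{q_\gamma(x)}.
\]
Removable singularities of rational functions are always understood to be
removed. A quotient $r=p/q$ of polynomials with $q\not\equiv0$ is then unitary
if and only if
\begin{equation}\label{eq:modulus}
|p(x)|=|q(x)|,\qquad x\in\R.
\end{equation}
Indeed, both conditions say that $|r|=1$ outside the finitely many real zeros
of $q$, since this bound excludes poles at those points and the rest follows
by continuity. If moreover $p/q$ is \emph{irreducible}, meaning that $p$ and
$q$ share no zero, then~\eqref{eq:modulus} shows that $q$ has no real zero.

\paragraph{Interpolation at $2m-1$ nodes.}
For completeness we record the result for type~(i),
cf.~\cite[Proposition~1]{JS24}. It is not used for the other types.

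\begin{proposition}\label{prop:interpolation}
Let $p$ and $q\not\equiv0$ be polynomials of degree at most $m-1$ such that
$p(\theta)=\ee^{\ii\theta}q(\theta)$ at $2m-1$ distinct real points $\theta$.
Then $p/q$ is unitary.
\end{proposition}

The original proof is already short, and we recall it in
Appendix~\ref{app:interpolation}.

\paragraph{The linearized error.}
Let $x_1,\ldots,x_n\in\R$ be \emph{test nodes} with weights
$\mu_1,\ldots,\mu_n\geq0$. Define $M\in\R^{n\times m}$ by
\[
M_{kj}=\mu_k^{1/2}\cdot
\begin{cases}
1/(x_k-y_j),& x_k\notin\{y_1,\ldots,y_m\},\\
1,& x_k=y_j,\\
0,& x_k=y_l\text{ for some }l\neq j.
\end{cases}
\]
The \emph{linearized error} of $\gamma=[\alpha;\beta]$ is
\begin{equation}\label{eq:error}
E(\gamma)=\Big(\sum_{k=1}^n
\big|(M\alpha)_k-\ee^{\ii x_k}(M\beta)_k\big|^2\Big)^{1/2}.
\end{equation}
For type~(iii) every $\gamma\in\C^{2m}$ is \emph{admissible}. For type~(ii),
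$\gamma$ is admissible if
\begin{equation}\label{eq:constraint}
\alpha_j-\ee^{\ii y_j}\beta_j=0,\qquad j=1,\ldots,m.
\end{equation}
A \emph{minimizer} is a vector at which $E(\gamma)/\|\gamma\|_2$ is smallest
among all nonzero admissible vectors. We leave minimizers unnormalized,
because scaling $\gamma$ does not change $r_\gamma$.

These are the problems studied in~\cite{JS24}. To see this, put
$S_F=\diag(\ee^{\ii x_k})$ and $S_f=\diag(\ee^{\ii y_j})$. For type~(ii) we
have $\|\gamma\|_2=\sqrt2\,\|\beta\|_2$ and $E(\gamma)=\|A\beta\|_2$ with the
weighted Loewner matrix $A=S_FM-MS_f$. For type~(iii) we have
$E(\gamma)=\|A\gamma\|_2$ with $A=[M\,|-S_FM]$. In both cases the minimizers
correspond to the eigenvectors of $A^\ast A$ for its smallest eigenvalue.
Together with zero they therefore form a complex vector space
$\mathcal V\neq\{0\}$. Singular values are counted as the square roots of all
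eigenvalues of $A^\ast A$, so that the smallest one is \emph{non-degenerate}
exactly when $\dim\mathcal V=1$.

\section{Interpolatory and non-interpolatory minimizers}

\subsection{A reflection and unitarity}\label{subsec:main}

\begin{proposition}\label{prop:main}
Consider a problem of type~(ii) or~(iii) with distinct real support nodes,
real test nodes and nonnegative weights.
\begin{enumerate}
\item[(a)] There is a minimizer of the form $\gamma=[\overline\beta;\beta]$.
Every nonzero vector of this form generates a unitary function, with the
Cayley-type representation
$r_\gamma(x)=\overline{q_\gamma(x)}/q_\gamma(x)$ on $\R$.
\item[(b)] If the smallest singular value of $A$ is non-degenerate, then every
minimizer $\gamma$ generates a unitary function. If in addition
$p_\gamma/q_\gamma$ is irreducible, then $q_\gamma$ has no real zero.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $J[\alpha;\beta]=[\overline\beta;\overline\alpha]$ is a
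conjugate-linear involution which preserves $\|\cdot\|_2$. Since $M$ is real,
\eqref{eq:key} shows that $J$ preserves each term of~\eqref{eq:error} and each
condition in~\eqref{eq:constraint}. Hence $J$ maps $\mathcal V$ to itself.

Take $0\neq\delta\in\mathcal V$. Put $\gamma=\delta+J\delta$, or
$\gamma=\ii\delta$ if this sum vanishes. Then $0\neq\gamma\in\mathcal V$ and
$J\gamma=\gamma$, that is, $\gamma=[\overline\beta;\beta]$ with $\beta\neq0$.
For any such vector,~\eqref{eq:pq} gives
$p_\gamma(x)=\overline{q_\gamma(x)}$ on $\R$, and thus~\eqref{eq:modulus}.
This proves~(a). If $\dim\mathcal V=1$, every minimizer is a nonzero multiple
of $\gamma$ and so satisfies~\eqref{eq:modulus} with $q\not\equiv0$.
This proves~(b).
\end{proof}

\begin{remark}
The proof uses no property of the exponential other than its modulus, so
Proposition~\ref{prop:main} holds for arbitrary data of modulus one at real
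nodes. It does use the linearization. For $|f|=1$ and $r\neq0$ we have
$|1/\overline r-f|=|r-f|/|r|$, so the reflection does not preserve the actual
error. This agrees with the fact that best uniform rational approximants to
$\ee^{\ii x}$ on an interval are not unitary~\cite[Theorem~1]{Jaw24}.
\end{remark}

\subsection{The degenerate case}\label{subsec:degenerate}

It is pointed out in~\cite[Remark~4]{JS24} that a minimizer need not be unitary
if $\dim\mathcal V>1$. The exact condition is uniqueness of the rational
function, rather than of its coefficients.

\begin{proposition}\label{prop:criterion}
In the setting of Proposition~\ref{prop:main}, all minimizers generate unitary
functions if and only if all minimizers generate one and the same rational
function. Here both conditions include that $\beta\neq0$ for every minimizer.
\end{proposition}

\begin{proof}
If there is only one such function, it is unitary by
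Proposition~\ref{prop:main}(a). Conversely, let all minimizers generate unitary
functions, and fix $x\in\R$. By~\eqref{eq:modulus}, the Hermitian form
\[
h(\gamma,\delta)=p_\gamma(x)\overline{p_\delta(x)}
-q_\gamma(x)\overline{q_\delta(x)},\qquad \gamma,\delta\in\mathcal V,
\]
vanishes for $\gamma=\delta$. By polarization it vanishes identically. For any
two minimizers we thus have
$r_\gamma(x)=1/\overline{r_\delta(x)}=r_\delta(x)$ at all but finitely many
real $x$, and so $r_\gamma=r_\delta$.
\end{proof}

\begin{remark}
These conditions can fail for both types. Take unit weights. For type~(ii),
the support nodes $0,\pi$ and the test nodes $-\pi,2\pi$ give $A=(2/\pi)I$.
Every nonzero admissible vector is then a minimizer, and $\beta=(1,1)^\top$
generates $\pi/(\pi-2x)$, which has a real pole. For type~(iii), the support
node $0$ and the test nodes $\pm\pi/2$ give
$E(\gamma)^2=8\|\gamma\|_2^2/\pi^2$, so every constant is generated by a
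minimizer.
\end{remark}

\section{Cayley-type representations in real arithmetic}\label{sec:real}

By Proposition~\ref{prop:main}(a), it suffices to search for a minimizer among
the admissible vectors $\gamma=[\overline\beta;\beta]$. We parametrize them by
a real vector $\zeta$, and introduce a real matrix $G$. For type~(ii),
condition~\eqref{eq:constraint} says that $\ee^{\ii y_j/2}\beta_j$ is real,
and we put
\begin{subequations}\label{eq:real}
\begin{equation}\label{eq:realii}
\beta_j=\ee^{-\ii y_j/2}\zeta_j,\qquad
G_{kj}=M_{kj}\sin\frac{x_k-y_j}{2},
\end{equation}
with $\zeta\in\R^m$. For type~(iii) we take $\zeta\in\R^{2m}$ and put
\begin{equation}\label{eq:realiii}
\beta_j=\zeta_j-\ii\zeta_{m+j},\qquad
G=\Big[\diag\big(\sin\tfrac{x_k}{2}\big)M\,\Big|
-\diag\big(\cos\tfrac{x_k}{2}\big)M\Big].
\end{equation}
\end{subequations}

\begin{proposition}\label{prop:real}
Let $\zeta$ be a real right singular vector of $G$ for its smallest singular
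value, which may be degenerate, and define $\beta$ by~\eqref{eq:real}. Then
$\gamma=[\overline\beta;\beta]$ is a minimizer and $r_\gamma$ is unitary.
\end{proposition}

\begin{proof}
For $z\in\C$ and $x\in\R$ we have
$|\overline z-\ee^{\ii x}z|=2|\imag(\ee^{\ii x/2}z)|$. Taking $z=(M\beta)_k$
and $x=x_k$, we obtain $E(\gamma)=2\|G\zeta\|_2$ for every real $\zeta$, while
$\|\gamma\|_2=\sqrt2\,\|\zeta\|_2$. The singular vector therefore minimizes
$E(\gamma)/\|\gamma\|_2$ among the nonzero admissible vectors of the form
$[\overline\beta;\beta]$. Proposition~\ref{prop:main}(a) now gives both claims.
\end{proof}

The vectors in Proposition~\ref{prop:real} are not new. Up to normalization
they are the ones constructed in~\cite{JS24}, as we check in
Appendix~\ref{app:matrices}.

\section{Consequences for the AAA and AAA--Lawson methods}\label{sec:AAA}

We consider both methods in the form summarized in~\cite[Section~6]{JS24},
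applied to $\ee^{\ii x}$ at real nodes in exact arithmetic. The AAA method
selects its support nodes adaptively, and returns a minimizer of type~(ii) for
the final nodes. The AAA--Lawson method keeps these support nodes, updates the
weights, and returns a minimizer of type~(iii).

Our results do not depend on how nodes and weights were selected. By
Proposition~\ref{prop:main}(b), the output of either method is unitary if the
problem that produced it has a non-degenerate smallest singular value. The
modified methods of~\cite[Section~5]{JS24} use the minimizers of
Proposition~\ref{prop:real}, so their output is unitary without this condition.

\appendix
\section*{Appendix}

\section{Relation to the re-scaled Loewner-type matrices}\label{app:matrices}

The construction in~\cite{JS24} uses $R=\diag(\rho(x_k))$ and
$K=\diag(\rho(y_j))$, where
$\rho(t)=(1-\ee^{-\ii t})/|1-\ee^{-\ii t}|$ if $\ee^{-\ii t}\neq1$, and
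$\rho(t)=\ii$ otherwise. We have
$1-\ee^{-\ii t}=2\ii\sin(t/2)\,\ee^{-\ii t/2}$, and $\ee^{-\ii t/2}=\pm1$ in
the exceptional case. Hence
\[
\rho(t)=s(t)\,\ii\,\ee^{-\ii t/2}
=s(t)\big(\sin\tfrac t2+\ii\cos\tfrac t2\big),\qquad s(t)\in\{-1,1\}.
\]
Put $D_x=\diag(s(x_k))$ and $D_y=\diag(s(y_j))$. Below, singular vectors are
real right singular vectors for the smallest singular value.

For type~(ii), the coefficients in~\cite{JS24} are $\ii Kv$, where $v$ is a
singular vector of
\[
\widehat L=2\imag(RMK^\ast)=-2D_xGD_y.
\]
Then $\zeta=-D_yv$ is a singular vector of $G$, and
$(\ii Kv)_j=\ee^{-\ii y_j/2}\zeta_j$, as in~\eqref{eq:realii}.

For type~(iii), one starts there from a singular vector $\zeta$ of
\[
\widehat B=[\real(R)M\,|-\imag(R)M]=D_xG,
\]
which is also one of $G$. The coefficients are then
$[\overline\beta;\beta]/\sqrt2$, with $\beta$ as in~\eqref{eq:realiii}.

\section{Interpolation at \texorpdfstring{$2m-1$}{2m-1} nodes}
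\label{app:interpolation}

\begin{proof}[Proof of Proposition~\ref{prop:interpolation}]
The argument is that of~\cite[Appendix~B]{JS24}. On the real axis,
$|p|^2-|q|^2$ is a polynomial of degree at most $2m-2$. It vanishes at the
$2m-1$ given points and hence everywhere, which is~\eqref{eq:modulus}.
\end{proof}

\begin{thebibliography}{NST18}

\bibitem[Jaw24]{Jaw24}
T.~Jawecki.
On the restriction to unitarity for rational approximations to the exponential
function. Preprint, 2024. arXiv:2410.06903.

\bibitem[Jaw25]{Jaw25}
T.~Jawecki.
Computing the unitary best approximant to the exponential function.
Preprint, 2025. arXiv:2504.10062.

\bibitem[JS23]{JS23}
T.~Jawecki and P.~Singh.
Unitary rational best approximations to the exponential function.
Preprint, 2023. arXiv:2312.13809.

\bibitem[JS24]{JS24}
T.~Jawecki and P.~Singh.
Unitarity of some barycentric rational approximants.
\emph{IMA J. Numer. Anal.}, 44(4):2070--2089, 2024.
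Preprint of May 2022: arXiv:2205.10606.

\bibitem[NST18]{NST18}
Y.~Nakatsukasa, O.~S\`ete, and L.~N. Trefethen.
The AAA algorithm for rational approximation.
\emph{SIAM J. Sci. Comput.}, 40(3):A1494--A1522, 2018.

\bibitem[NT20]{NT20}
Y.~Nakatsukasa and L.~N. Trefethen.
An algorithm for real and complex rational minimax approximation.
\emph{SIAM J. Sci. Comput.}, 42(5):A3157--A3179, 2020.

\bibitem[ZX26]{ZX26}
T.~Zhang and F.~Xue.
Conjugation-preserving polynomial and rational interpolation for
limited-memory matrix-function actions.
Preprint, 2026. arXiv:2611.34028.

\end{thebibliography}

\end{document}
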